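# Minimax generalization error of denoising score matching under relaxed manifold assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study score estimation from $n$ observations of $g(U)+\sigma\xi$, where $g:[0,1]^d\to\mathbb R^D$ is $\beta$-Hölder, $U$ is uniform and $\xi$ is Gaussian. Yakovlev and Puchkin (2025) bounded the error of denoising score matching in this model and left the minimax rate open. We determine this rate up to a factor $n^{o(1)}$, jointly in the sample size, the ambient dimension $D$ and the stopping time $t_0$, allowing $D$ and $1/t_0$ to grow polynomially with $n$. The rate has infinitely many phases, indexed by the order of a moment tensor. It is attained by empirical risk minimization over ReLU networks followed by an explicit clipping step. We also improve the bound for the unmodified minimizer.

## 1 Introduction

A diffusion model corrupts a data point $X_0\in\mathbb R^D$ by the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,d\mathsf W_t$ and generates new points by reversing time. The reverse drift involves the score $s^*(\cdot,t)$, the gradient of the log-density of $X_t$. If the sampler runs from time $T$ to a stopping time $t_0$ with an estimate $s$ in place of $s^*$, its accuracy is governed by
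$$\mathcal E(s)=\int_{t_0}^T\mathbb E\|s(X_t,t)-s^*(X_t,t)\|^2\,dt .$$

For general sub-Gaussian data, neural estimates achieve an error of order $t_0^{-D/2}/n$ up to logarithms (Fu and Lee, 2025; Gao and Jiao, 2026), which is useful only for small $D$. Intrinsic rates are known for densities bounded from below on a manifold (Azangulov et al., 2024; Fu et al., 2026). Yakovlev and Puchkin (2025), cited below as [YP], proposed the model $X_0=g(U)+\sigma\xi$, which needs neither a positive reach nor a density lower bound. Their main result (Theorem 3.4) bounds the error of the denoising score matching estimate, up to logarithms, by
$$T^2D^{12+2P}\,t_0^{-1}(nt_0)^{-2\beta/(2\beta+d)},\qquad P=\binom{d+\lfloor\beta\rfloor}{d},\tag{1}$$
under conditions that include $nt_0\gtrsim(D/t_0)^{2\beta+d}$. Related work does not identify the best possible bound.

- Yakovlev, Markovich and Puchkin (2025) extend the exponent $2\beta/(2\beta+d)$ to implicit score matching and to Hessian estimation.
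- Chae et al. (2023) bound the Hellinger risk of a sieve likelihood estimate when $D$ is fixed and $\sigma$ decays. Their rate corresponds to the first of our phases.
- Mu et al. (2026) approximate scores on general low-dimensional sets by local Taylor expansions. An expansion of order $m$ costs about $D^m$ weights per cell, which is too much for a sharp statistical rate.

**Our contribution.** We introduce an explicit rate $\mathcal R(n)$, which satisfies
$$\mathcal R(n)\le D\,t_0^{-d/(2\beta+d)}\,n^{-2\beta/(2\beta+d)}$$
and is often polynomially smaller than the right-hand side.

- A clipped version of the estimate of [YP] has error $n^{o(1)}\mathcal R(n)$ as soon as $n\ge D(D/t_0)^{d/(2\beta)}$.
- Without clipping, the error is at most $n^{o(1)}\mathcal R(nt_0/D)$. This already improves (1).
- No estimate does better than $n^{-o(1)}\mathcal R(n)$ when $D$ and $1/t_0$ exceed fixed powers of $\log n$. In this range we thus answer the question raised in [YP, Section 4].

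**Notation.** The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\beta,H,A,\eta$. All statements hold for $n$ larger than such a constant. We write $a\lessapprox b$ if $a\le b\log^Cn$. An event is *negligible* if its probability is at most $e^{-c\log^2n}$, so a union of $n^C$ negligible events is negligible. We put $q=\lceil\log n\rceil^2$ and write $\|\cdot\|_q$ for the $L^q$-norm of a random element. By Markov's inequality, $\{\|X\|>e\|X\|_q\}$ is negligible. Finally, $\alpha=\beta/d$, and $p=\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$.

**Paper structure.** Section 2 fixes the definitions. Section 3 states the upper bounds and Section 4 the lower bound. Section 5 outlines the proofs and credits their ingredients. The appendices contain the complete proofs.

## 2 Preliminaries and notations

**Denoising score matching.** We use the variables
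$$r=e^{2t}-1\in[r_0,r_1],\qquad v=\sigma^2+r\in[v_0,v_1],\qquad Z_r=e^tX_t,$$
where $r_0$ and $r_1$ correspond to $t_0$ and $T$. Then $Z_r-X_0$ is a standard Brownian motion. We identify a field $s(y,t)$ with the field $(z,r)\mapsto e^{-t}s(e^{-t}z,t)$ and use the same letter for both. With this convention,
$$s^*(z,r)=\frac{f^*(z,r)-z}{v},\qquad f^*(z,r)=\mathbb E[g(U)\mid Z_r=z].$$
Let $\mathbb E_x$ be the expectation given $X_0=x$. The denoising loss of Vincent (2011), as used in [YP], and the pointwise error are
$$\ell(s,x)=\frac12\int_{r_0}^{r_1}\mathbb E_x\Big\|s(Z_r,r)+\frac{Z_r-x}{r}\Big\|^2dr,\qquad \psi_s(x)=\frac12\int_{r_0}^{r_1}\mathbb E_x\|(s-s^*)(Z_r,r)\|^2dr .$$
Thus $\mathcal E(s)=\mathbb E\psi_s(X_0)$. We write $\widehat{\mathbb E}$ for the average over the sample. An *empirical risk minimizer* minimizes $\widehat{\mathbb E}\,\ell(s,\cdot)$ over a given class up to $1/n$.

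**Smoothness classes and grids.** A map belongs to $\mathcal H^\beta(H)$ if, for each coordinate, the partial derivatives of orders $1,\dots,p$ are bounded by $H$ and those of order $p$ are $(\beta-p)$-Hölder with constant $H$. For $N$ a power of $2^d$, $\mathcal G_N$ is the partition of $[0,1]^d$ into $N$ equal cubes. *Local coordinates* identify such a cube with $[0,1]^d$.

**Neural networks.** $\mathsf{NN}(L,W,S,B)$ consists of the feed-forward ReLU networks with depth $L$, width vector $W$ and at most $S$ non-zero parameters, all bounded by $B$. The map $\mathrm{clip}_R$ is the projection onto the centered Euclidean ball of radius $R$.

## 3 Main results

The model and the class of estimates are those of [YP]. We additionally allow a known lower bound $\underline\sigma$ on the noise level. The choice $\underline\sigma=0$ gives their setting.

**Assumption 3.1.** The observations $Y_1,\dots,Y_n$ are independent copies of $X_0=g(U)+\sigma\xi$. Here $U\sim\mathrm{Un}([0,1]^d)$ and $\xi\sim\mathcal N(0,I_D)$ are independent, $g\in\mathcal H^\beta(H)$, $\sup_u\|g(u)\|\le1$, and $\sigma\in[\underline\sigma,1)$. Both $g$ and $\sigma$ are unknown.

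Throughout, $A\ge1$ is an arbitrary constant, $\tau^2=\underline\sigma^2\vee t_0$, and
$$n^{-A}\le t_0\le\tfrac12,\qquad 1\le T\le A\log n,\qquad n\ge n_\circ:=D\,(D/\tau^2)^{d/(2\beta)}.\tag{2}$$

**Definition 3.2** ([YP]). The class $\mathcal S(L,W,S,B)$ consists of the fields
$$s(z,r)=\frac{\mathrm{clip}_2f(e^{-t}z,t)-z}{\varsigma^2+r},\qquad f\in\mathsf{NN}(L,W,S,B),\quad\varsigma\in[0,1).$$

**Definition 3.3** (the rate). Put
$$\kappa=\tau^{(\beta-1)_+},\qquad N_\tau=D^{d/(2\beta)}\tau^{-d/(\beta\wedge1)},\qquad \bar n=\frac n{DN_\tau},$$
$$J_0=(\bar n\kappa^2)^{\frac1{1+2\alpha}},\qquad J_k=\big(\bar n\,\kappa^{2k+2}D^{\alpha k(k-1)}\big)^{\frac1{2+2\alpha(k+1)}}\quad(k\ge1).$$
Then
$$\mathcal R(n)=\frac{J_*}{\bar n},\qquad J_*=J_0\wedge\inf_{k\ge1}\big(D^{k-1}\vee J_k\big).$$

Roughly, $N_\tau$ is the number of balls of radius $\tau$ needed to cover the image of $g$, and $J_*$ is the number of vectors in $\mathbb R^D$ worth estimating per ball. The first four phases are as follows.

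| Range | $\mathcal R(n)$ |
|---|---|
| $\bar n\le\kappa^{-2}$ | $D\,\tau^{-2d/(2\beta+d)}\,n^{-2\beta/(2\beta+d)}$ |
| $\kappa^{-2}\le\bar n\le\kappa^{-4}$ | $1/\bar n$ |
| $\kappa^{-4}\le\bar n\le\kappa^{-4}D^{2+4\alpha}$ | $(\bar n\kappa^4)^{d/(4\beta+2d)}/\bar n$ |
| $\kappa^{-4}D^{2+4\alpha}\le\bar n\le\kappa^{-6}D^{2+4\alpha}$ | $D/\bar n$ |

For example, $\beta=d=2$, $D=n^{1/10}$ and $\tau^2=t_0=n^{-1/5}$ give $\mathcal R(n)=n^{-73/120}$, while (1) diverges. Direct calculation shows that, for $n\ge n_\circ$,
$$\kappa\tau N_\tau^\alpha=\sqrt D,\qquad N_\tau J_0=\Big(\frac n{\tau^2}\Big)^{\frac1{1+2\alpha}}\ge\Big(\frac D{\tau^2}\Big)^{\frac1{2\alpha}},\qquad \frac Dn\le\mathcal R(n)\le\frac{J_0}{\bar n}\le1.\tag{3}$$
We write $\mathcal R(\nu)$ for the rate with $n$ replaced by $\nu$, keeping $D$ and $\tau$ fixed.

### 3.1 Score approximation

**Theorem 3.4.** *Grant Assumption 3.1 and (2). Fix $\eta\in(0,1)$ and let $n_\circ\le\nu\le n$. Let $\mathcal S_\nu$ be the class of Definition 3.2 with*
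$$L=\log B=\lceil\log^Cn\rceil,\qquad S=\lceil n^\eta\,\nu\,\mathcal R(\nu)\rceil$$
*and hidden layers of width $S$, where $C$ is a large enough constant. Then some $\bar s\in\mathcal S_\nu$ satisfies $\mathcal E(\bar s)\le n^\eta\mathcal R(\nu)$. Moreover, $\psi_{\bar s}(X_0)\le n^\eta\mathcal R(\nu)$ outside a negligible event.*

The proof is in Appendix A. The cells in [YP] must have side at most of order $\tau^2/D$. Ours may be much wider than $\tau$, which is what permits the mild sample size condition in (2).

### 3.2 Score estimation

A network may take very large values on a region that the sample misses. We guard against this by clipping an empirical risk minimizer $\hat s$ around a pilot field built from $\hat s$ itself.

For each $i\le n$ and each interval $I_j=[2^jr_0,2^{j+1}r_0]\subset[r_0,r_1]$, let
$$a_{ij}=\int_{I_j}\mathbb E_{Y_i}\,\hat s(Z_r,r)\,dr,$$
with $\hat s$ held fixed. Let $\widehat{\mathcal M}$ be the union of all linear subspaces spanned by at most $2P$ of the vectors $Y_i$, $a_{ij}$. Let $\pi(z)$ be a nearest point of $\widehat{\mathcal M}$ to $z$, with ties broken in a fixed order. Define
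$$s_0(z,r)=\frac{\pi(z)-z}{r\vee\big(\|\pi(z)-z\|^2/D\big)},\qquad \tilde s=s_0+\mathrm{clip}_{\varrho}(\hat s-s_0),\qquad\varrho=\frac{(\log n)^{2+2\alpha}}{\sqrt r}.\tag{4}$$
This step uses no new data and no knowledge of $\sigma$.

**Theorem 3.5.** *Grant Assumption 3.1 and (2), and fix $\eta\in(0,1)$. The following bounds hold with probability at least $1-e^{-c\log^2n}$, and also in expectation.*

*(i) If $\hat s$ is an empirical risk minimizer over $\mathcal S_n$, then the estimate (4) satisfies*
$$\mathcal E(\tilde s)\le n^{2\eta}\,\mathcal R(n).$$

*(ii) If $\nu=nt_0/D\ge n_\circ$, then every empirical risk minimizer $\hat s$ over $\mathcal S_\nu$ satisfies*
$$\mathcal E(\hat s)\le n^{2\eta}\,\mathcal R(nt_0/D).$$

The proof is in Appendix B. To compare with [YP], take $\underline\sigma=0$. The condition in (ii) holds whenever (1) is below one, and
$$\mathcal R(nt_0/D)\le D^2\,t_0^{-d/(2\beta+d)}(nt_0)^{-2\beta/(2\beta+d)}.$$
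This is smaller than (1) by a factor of at least $D^{10+2P}t_0^{-2\beta/(2\beta+d)}$. If that factor is $n^{o(1)}$, then $\mathcal R(nt_0/D)=n^{-1+o(1)}$. So even the unmodified estimate gains a power of $n$.

### 3.3 Distribution estimation

**Corollary 3.6.** *Let $\underline\sigma\ge1/n$, $t_0=n^{-4}$ and $T=\log n$, so that $\tau=\underline\sigma$, and let $n\ge n_\circ$. Let $\widehat X$ be the output of the reverse diffusion driven by $\tilde s$ and started from $\mathcal N(0,I_D)$. Outside a negligible event,*
$$\mathrm{TV}(\widehat X,X_0)\lesssim n^\eta\sqrt{\mathcal R(n)}.$$

The proof is in Appendix C. The corresponding bound in [YP, Theorem 3.5] decays as $n^{-\beta/(6\beta+2d)}$ and carries the factor $D^{6+P}$.

## 4 Minimax rates of convergence

**Theorem 4.1.** *Assume (2), $T\ge\log n$ and $\tau\le\log^{-2}n$. Suppose that either $D\ge\log^2n$, or $\beta\ge1$ and $D>d$. Fix $\eta\in(0,1)$. For every estimate $\check s$ there is a model satisfying Assumption 3.1, with $\sigma=\tau$, under which*
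$$\mathbb P\big(\mathcal E(\check s)\ge n^{-3\eta}\,\mathcal R(n)\big)\ge\tfrac12 .$$

The proof is in Appendix D. Since $\eta$ is arbitrary, Theorems 3.5 and 4.1 give, in this range,
$$\inf_{\check s}\ \sup_{g,\sigma}\ \mathbb E\,\mathcal E(\check s)=n^{o(1)}\,\mathcal R(n).$$

We do not claim optimality when $\tau$ stays bounded away from zero, or in the submodel where $\sigma^2\ll t_0$ is known. We also do not know whether clipping is necessary in Theorem 3.5(i). As in [YP], the architecture depends on $d$ and $\beta$, and computation is not addressed.

## 5 Proof sketches of main results

### 5.1 Proof sketch of Theorem 3.4

On cells wider than the noise we replace $g$ by a polynomial. As [YP] observed, the contribution of a cell is then a function of boundedly many linear statistics. Here these statistics are polynomially large, and we approximate that function using the structure of subanalytic integrals. See Kinn and Petersen (2026) for another use of o-minimality in ReLU approximation.

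On cells narrower than the noise we expand the Gaussian kernel and combine the cells by a softmax, as Mu et al. (2026) do. We then split each moment tensor across scales whose cell counts differ by a factor $D$. Every resulting term either has a short exact representation or is small enough for Maurey's sampling argument (Pisier, 1981).

### 5.2 Proof sketch of Theorem 3.5

The denoising loss is an averaged log-likelihood on path space (Song et al., 2021; Huang et al., 2021). This gives an exponential inequality free of $D$ and $t_0$, which controls the error at the sample points. Passing to the population requires control of rare large losses, as in Grünwald and Mehta (2020). The James–Stein type pilot $s_0$ provides it, because interpolating the denoised observations recovers the image of $g$ to about the noise scale.

### 5.3 Proof sketch of Theorem 4.1

Each small cell receives an address of $k$ orthonormal vectors and an unknown sign vector. A moment tensor of order $k+1$ then separates the hypotheses. Moment tensors play a related role for finite mixtures in Doss et al. (2023). We bound the mutual information by the method of Yang and Barron (1999), with our own approximating networks as the cover.

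## Appendix A. Proof of Theorem 3.4

For a bounded map $h$, let $\mathbb P_h$ be the law of $(r,U,Z)$, where $Z=h(U)+\sqrt v\,\xi$ and $r$ is independent of $(U,\xi)$ with density proportional to $1/v$ on $[r_0,r_1]$. Call a function $f$ *$\rho$-accurate* if $\|f-f^*\|^2\lessapprox v\rho$ at $(Z,r)$ outside a $\mathbb P_g$-negligible event.

**Step 1: reduction to circuits.** Suppose that $\rho\ge n^{-2}$ and that a circuit of size $S_0$ (see Appendix E) computes a $\rho$-accurate function from $(y,t)\in\Omega=[-n,n]^D\times[t_0,T]$, where $y=e^{-t}z$. The complement of $\Omega$ is negligible. Lemma E.2 therefore gives a $\rho$-accurate network with $L,\log B\lessapprox1$ and $S\lessapprox S_0$.

Clipping preserves accuracy because $\|f^*\|\le1$. Let $\bar s$ be the resulting score with $\varsigma=\sigma$, and let $E$ be the exceptional event. Since $\int dr/v\lesssim\log n$,
$$\psi_{\bar s}(X_0)\lessapprox\rho+n^C\,\mathbb P(E\mid X_0).$$
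Hence $\mathcal E(\bar s)\lessapprox\rho$. By Markov's inequality, $\psi_{\bar s}(X_0)\lessapprox\rho$ outside a negligible event. All circuits below begin by computing $z/v$ and $1/v$, at cost $O(D)$.

**Step 2: geometry of the generator.** On each $Q\in\mathcal G_N$, Taylor's formula gives a polynomial map $g^\circ$ of degree at most $p$ such that
$$\sup_Q\|g-g^\circ\|\lesssim\sqrt D\,N^{-\alpha}=\kappa\tau(N_\tau/N)^\alpha .\tag{5}$$
We also have
$$\operatorname{diam}g(Q)\lesssim\tau(N_\tau/N)^{(\beta\wedge1)/d}.\tag{6}$$
For $\beta\le1$ this is (5). For $\beta>1$, the Taylor polynomial at $u$ has norm $O(1)$ on a subcube of side $D^{-1/(2\beta)}$ containing $u$. Apply the equivalence of norms on polynomials to its projection on an arbitrary unit vector. This gives $\|\nabla g(u)\|\lesssim D^{1/(2\beta)}$, and (6) follows. In particular, $n^C$ balls of radius $\tau$ cover the image of $g$.

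**Step 3: wide cells.** In Steps 3 and 4, $\bar n$, $J_k$ and $J_*$ are computed with $\nu$ in place of $n$. Suppose first that $J_*=J_0$. By (3) and (5), there is a piecewise polynomial $g^\circ$ on $N\asymp N_\tau J_0$ cubes such that $h=g^\circ-g$ satisfies
$$\sup\|h\|^2\le\tau^2\mathcal R(\nu)\le\tau^2.$$
For $\lambda\in[0,1]$, let $g_\lambda=g+\lambda h$ and $f_\lambda=\mathbb E_{g_\lambda}[g_\lambda(U)\mid Z,r]$. Differentiating Bayes' formula gives
$$\partial_\lambda f_\lambda=\mathbb E_{g_\lambda}\Big[h(U)+\frac{g_\lambda(U)-f_\lambda}{\sqrt v}\,\langle\xi,h(U)\rangle\ \Big|\ Z,r\Big].$$
By Lemma F.2 and Hölder's inequality, its norm in $L^{2q}(\mathbb P_{g_\lambda})$ is $\lessapprox\sup\|h\|$. Lemma F.3 transfers this bound to $L^q(\mathbb P_g)$. Integrating over $\lambda$ shows that $f_1$ is $\mathcal R(\nu)$-accurate.

To compute $f_1$, let
$$F(\theta)=\log\int_{[0,1]^d}e^{p_\theta(u)}du,\qquad p_\theta(u)=\sum_{|\mathbf k|\le2p}\theta_{\mathbf k}u^{\mathbf k}.\tag{7}$$
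In the local coordinates of $Q$, write $g^\circ(u)=\sum_{\mathbf k}c_{Q,\mathbf k}u^{\mathbf k}$, where $\|c_{Q,\mathbf k}\|\lesssim1$. Define $\theta_Q$ by
$$p_{\theta_Q}(u)=\big(\langle z,g^\circ(u)\rangle-\|g^\circ(u)\|^2/2\big)/v.$$
The vector $\theta_Q$ is linear in $(z/v,1/v)$, and
$$f_1=\sum_Q\frac{e^{F(\theta_Q)}}{\sum_{Q'}e^{F(\theta_{Q'})}}\sum_{\mathbf k}c_{Q,\mathbf k}\,\frac{\partial F}{\partial\theta_{\mathbf k}}(\theta_Q).$$
The second derivatives of $F$ are bounded by one, so we may replace its first derivatives by difference quotients with step $n^{-C}$. The result is a circuit of size $O(DN)=O(\nu\mathcal R(\nu))$.

**Step 4: narrow cells.** For $k\ge1$, define
$$\rho_k(J,\kappa')=(\kappa')^{2k+2}\,D^{\alpha k(k-1)}\,J^{-1-2\alpha(k+1)}.$$
Then $J_k$ is the solution of $\rho_k(J,\kappa)=J/\bar n$. The next lemma is proved in Appendix A.1.

**Lemma A.1.** *Fix $k\ge1$, $\omega>0$ and a degree $p'$. Let $\sup\|g\|\le1$, $\kappa'\le1$, $M\le n^C$ and $D^{k-1}\le J\le n^C$. Assume that:*

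*(a) $\operatorname{diam}g(Q)\le\tau n^{-\omega}$ for all $Q\in\mathcal G_M$;*

*(b) for every power $K$ of $2^d$, on each cube of $\mathcal G_{MK}$ the map $g$ is within $\kappa'\tau K^{-\alpha}$ of a polynomial of degree at most $p'$.*

*Then a circuit of size $O(DMJ)$ computes a $(\rho_k(J,\kappa')+n^{-2})$-accurate function. The constants may depend on $k,\omega,p'$.*

Like Step 1, this lemma uses the noise level and the stopping time only through $v_0\ge\tau^2\ge n^{-A}$.

Suppose that $J_*<J_0$, and take $k_0=\lceil2/(\alpha\eta)\rceil$. For $k>k_0$,
$$D^{k_0-1}\vee J_{k_0}\le n^{\eta/4}D^{k_0}\le n^{\eta/4}(D^{k-1}\vee J_k).$$
So there is $k\le k_0$ with $J:=D^{k-1}\vee J_k\le n^{\eta/4}J_*$. By (5) and (6), Lemma A.1 applies with $M\asymp n^{\eta/4}N_\tau$ and $\kappa'=\kappa$. The circuit has size $O(n^{\eta/2}\nu\mathcal R(\nu))$, and $\rho_k(J,\kappa)\le J/\bar n\le n^{\eta/4}\mathcal R(\nu)$.

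In both cases Step 1 completes the proof, after padding the network to the stated architecture. ∎

### A.1 Proof of Lemma A.1

**Step 1: local representation.** Choose $x_Q\in g(Q)$ for each $Q\in\mathcal G_M$, and let $\bar g=x_Q$ on $Q$. In local coordinates, set
$$G(u)=\Big(\frac{g(u)-x_Q}\tau,\,-\frac{\|g(u)-x_Q\|^2}{2\tau^2}\Big),\qquad w_Q=\Big(\frac{\tau(z-x_Q)}v,\,\frac{\tau^2}v\Big),$$
$$\Phi_Q(w)=\int_{[0,1]^d}e^{\langle w,G(u)\rangle}du .$$
Let $\mu_Q\propto\exp\{(\langle z,x_Q\rangle-\|x_Q\|^2/2)/v\}$ be the posterior probability of $Q$ under $\mathbb P_{\bar g}$. Write $\nabla'$ for the gradient in the first $D$ coordinates. With each $\Phi_Q$ evaluated at $w_Q$,
$$f^*=\frac{\sum_Q\mu_Q\,(x_Q\Phi_Q+\tau\nabla'\Phi_Q)}{\sum_Q\mu_Q\Phi_Q}.\tag{8}$$

Until Step 5 we fix $Q$ and work under $\mathbb P_{\bar g}(\cdot\mid U\in Q)$. Then $w=w_Q=(\tau\xi/\sqrt v,\tau^2/v)$, so
$$\|\langle w,b\rangle\|_{q'}\lesssim\sqrt{q'}\,\|b\|\qquad\text{for all }b\in\mathbb R^{D+1},\ q'\ge1.\tag{9}$$
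We have $\|G\|\le2n^{-\omega}$. Truncating the exponential series at order $m_0=\lceil1/\omega\rceil$ therefore changes $\Phi_Q$ and $\nabla\Phi_Q$ by $\lessapprox1/n$ in $L^{4q}$.

**Step 2: decomposition across scales.** For $0\le i<k$, let *level $i$* be the finest grid on $Q$ with at most $J/D^i$ cubes. Put $\varepsilon_i=\kappa'(J/D^i)^{-\alpha}$ for $i<k$ and $\varepsilon_k=1$, so that $\varepsilon_0\le\dots\le\varepsilon_k$. By (b), there is a piecewise polynomial $G_i$ on level $i$, of degree at most $2p'$, with $\sup\|G-G_i\|\lesssim\varepsilon_i$. Write $G=\Delta_0+\dots+\Delta_k$, where
$$\Delta_0=G-G_0,\qquad\Delta_i=G_{i-1}-G_i\quad(0<i<k),\qquad\Delta_k=G_{k-1}.$$
Then $\sup\|\Delta_i\|\lesssim\varepsilon_i$, and for $i\ge1$ the map $\Delta_i$ is piecewise polynomial on level $i-1$. The truncated series is a linear combination of boundedly many terms
$$\int_{[0,1]^d}\prod_{l=1}^m\langle w,\Delta_{i_l}(u)\rangle\,du,\qquad m\le m_0,\quad i_1\le\dots\le i_m.\tag{10}$$
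Call a term *short* if, for some $j\in\{1,\dots,k\}$, at most $j$ of its indices are smaller than $j$.

**Step 3: short terms are represented exactly.** Take such a $j$. On each cube of level $j-1$, the factors with $i_l\ge j$ are polynomials in $u$, whose coefficients are $O(1)$ linear forms in $w$. There are at most $j$ other factors. The integral of their product against a monomial in $u$ is a polynomial in $w$ of degree at most $j$, so it has $O(D^j)$ monomials.

Level $j-1$ has at most $J/D^{j-1}$ cubes. Hence (10) is a polynomial of bounded degree with $O(DJ)$ monomials, in the coordinates of $w$ and in $O(J)$ linear forms.

**Step 4: the other terms are sampled.** If a term is not short, then $m\ge k+1$ and $i_{j+1}\le j-1$ for $j=1,\dots,k$. In particular $i_1=0$. By (9), its integrand and the gradient of the integrand have $L^{4q}$-norm $\lessapprox\varepsilon_0\prod_{i<k}\varepsilon_i$, uniformly in $u$.

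Replace the integral by an average over $\lceil J\rceil$ independent uniform points. For independent copies $X_1,\dots,X_K$ of a centered Hilbert-valued variable, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\frac1K\sum_iX_i\Big\|_{q'}\lesssim\sqrt{q'/K}\,\|X_1\|_{q'},\qquad q'\ge2.$$
Apply it, conditionally on $w$, to the integrand together with its gradient. By Fubini's theorem, the points can be fixed so that the $L^{4q}$-error of both is
$$\lessapprox J^{-1/2}\varepsilon_0\prod_{i<k}\varepsilon_i=\sqrt{\rho_k(J,\kappa')}.$$
The average involves $O(J)$ linear forms and $O(J)$ monomials.

We have thus constructed $\tilde\Phi_Q(w)=\Gamma(w,\Lambda w)$ with
$$\|\tilde\Phi_Q-\Phi_Q\|_{4q}+\|\nabla\tilde\Phi_Q-\nabla\Phi_Q\|_{4q}\lessapprox\epsilon:=\sqrt{\rho_k(J,\kappa')}+1/n.\tag{11}$$
Here $\Lambda$ is a matrix with $O(J)$ rows, $\Gamma$ is a polynomial of bounded degree with $O(DJ)$ monomials, and all coefficients are at most $n^C$. By the chain rule, a circuit of size $O(DJ)$ computes both $\tilde\Phi_Q$ and its gradient.

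**Step 5: combining the cells.** Put $\Phi_Q^+=\tilde\Phi_Q\vee\frac12$. Since $(\frac12-\Phi_Q)_+\le(2|\Phi_Q-1|)^{m_0}$, the bounds (9) and (11) give $\|\Phi^+_Q-\Phi_Q\|_{4q}\lessapprox\epsilon$.

Define $\tilde f$ by (8), with $\Phi_Q$ replaced by $\Phi_Q^+$ and $\nabla'\Phi_Q$ by $\nabla'\tilde\Phi_Q$. The denominator is at least $1/2$, so a circuit of size $O(DMJ)$ computes $\tilde f$. Subtracting (8) gives
$$\|\tilde f-f^*\|\le2\sum_Q\mu_Q\Big(\|x_Q-f^*\|\,|\Phi_Q^+-\Phi_Q|+\tau\|\nabla\tilde\Phi_Q-\nabla\Phi_Q\|\Big).$$
The sum is a conditional expectation given $(Z,r)$ under $\mathbb P_{\bar g}$. By Lemmas F.2 and F.3, the norm of $(\bar g(U)-f^*)/\sqrt v$ in $L^{4q}(\mathbb P_{\bar g})$ is $\lessapprox1$. By Jensen's and Hölder's inequalities, the norm of $(\tilde f-f^*)/\sqrt v$ in $L^{2q}(\mathbb P_{\bar g})$ is $\lessapprox\epsilon$. Lemma F.3 transfers this bound to $L^q(\mathbb P_g)$. ∎

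## Appendix B. Proof of Theorem 3.5

Put $\nu=n$ in case (i).

**Step 1: an exponential inequality.** Expanding the square gives $\ell(s,x)-\ell(s^*,x)=\psi_s(x)+\zeta_s(x)$, where
$$\zeta_s(x)=\int_{r_0}^{r_1}\mathbb E_x\Big\langle s-s^*,\ s^*+\frac{Z_r-x}r\Big\rangle dr.$$
The following lemma is proved in Appendix B.1.

**Lemma B.1.** *For all $s\in\mathcal S_\nu$ and $\lambda\in\mathbb R$, we have $\mathbb E\exp\{\lambda\zeta_s(X_0)-\lambda^2\psi_s(X_0)\}\le1$.*

**Step 2: the error at the sample points.** Define $\psi_s^\flat$ like $\psi_s$, with $\|s-s^*\|$ replaced by $\|s-s^*\|\wedge2\varrho$. Let $\mathcal X=[-2\log n,2\log n]^D$. All observations lie in $\mathcal X$ outside a negligible event.

The sup-norm $\varepsilon$-entropy of $\mathsf{NN}(L,W,S,B)$ on the unit cube is $\lesssim SL\log(L(\|W\|_\infty+1)B/\varepsilon)$ (Suzuki, 2019, Lemma 3). After rescaling the input, take an $n^{-C}$-net of the networks on $\Omega$ and an $n^{-C}$-net of the values of $\varsigma$. This gives a set $\mathcal S'\subset\mathcal S_\nu$ with $\log|\mathcal S'|\lessapprox S$.

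All the fields involved are bounded by $(2+\|z\|)/r$. Also, given $X_0\in\mathcal X$, the event $X_t\notin[-n,n]^D$ is negligible for each $t$. By the Cauchy–Schwarz inequality, for large $C$ every $s\in\mathcal S_\nu$ has a neighbor in $\mathcal S'$ whose functions $\psi,\zeta,\psi^\flat$ differ from its own by at most $1/n$ on $\mathcal X$.

Let $\mathsf x=\log|\mathcal S'|+\log^2n$, and let $\bar s$ be given by Theorem 3.4. Apply Lemma B.1 with $\lambda=-1/2$ on $\mathcal S'$ and with $\lambda=1$ to $\bar s$. By Markov's inequality and the union bound, outside a negligible event,
$$-\widehat{\mathbb E}\zeta_s\le\tfrac12\widehat{\mathbb E}\psi_s+\frac{C\mathsf x}n\quad\text{for all }s\in\mathcal S_\nu,\qquad\widehat{\mathbb E}\zeta_{\bar s}\le\widehat{\mathbb E}\psi_{\bar s}+\frac{\mathsf x}n.$$
Since $\widehat{\mathbb E}(\psi_{\hat s}+\zeta_{\hat s})\le\widehat{\mathbb E}(\psi_{\bar s}+\zeta_{\bar s})+1/n$, we obtain
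$$\widehat{\mathbb E}\psi_{\hat s}\le4\,\widehat{\mathbb E}\psi_{\bar s}+\frac{C\mathsf x}n\lessapprox n^\eta\mathcal R(\nu).\tag{12}$$

**Step 3: passing to the population.** If $0\le\varphi\le b$, then $\mathbb Ee^{-\varphi/b}\le e^{-\mathbb E\varphi/(2b)}$. So $\mathbb E\varphi\le2\widehat{\mathbb E}\varphi+2b\mathsf x/n$ with probability at least $1-e^{-\mathsf x}$.

We apply this to $\psi_s\mathbb 1_{\mathcal X}$ and $\psi_s^\flat\mathbb 1_{\mathcal X}$ for $s\in\mathcal S'$. On $\mathcal X$ we have $\psi^\flat_s\lessapprox1$ and
$$\psi_s(x)\lesssim\int_{r_0}^{r_1}\frac{1+\|x\|^2+Dr}{r^2}\,dr\lessapprox\frac D{t_0}.$$
The complement of $\mathcal X$ contributes at most $1/n$ to the expectations. Together with (12), this gives
$$\mathcal E(\hat s)\lessapprox n^\eta\mathcal R(\nu)+\frac{DS}{nt_0},\qquad\mathbb E\psi^\flat_{\hat s}(X_0)\lessapprox n^\eta\mathcal R(\nu).\tag{13}$$
The first bound proves (ii). From now on, $\nu=n$.

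**Step 4: the set $\widehat{\mathcal M}$ approximates the image of $g$.** Write $Y_i=g(U_i)+\sigma\xi_i$. Choose $j=0$ if $\sigma^2\le r_0$, and otherwise choose $j$ with $\sigma^2\in I_j$. By (2), $I_j\subset[r_0,r_1]$. Also $|I_j|\asymp v_0$ and $v\asymp v_0$ on $I_j$, so $\gamma:=\int_{I_j}dr/v\asymp1$.

The point $\hat x_i=Y_i+a_{ij}/\gamma$ satisfies
$$\gamma\big(\hat x_i-g(U_i)\big)=\int_{I_j}\mathbb E_{Y_i}(\hat s-s^*)\,dr+\int_{I_j}\big(\mathbb E_{Y_i}f^*-g(U_i)\big)\frac{dr}v.$$
Bound the first integral by the Cauchy–Schwarz inequality. Bound the $L^q$-norm of the second by Jensen's inequality and Lemma F.2. Outside a negligible event, for all $i$,
$$\|\hat x_i-g(U_i)\|\lesssim\sqrt{v_0}\,\big(\psi_{\hat s}(Y_i)^{1/2}+\log n\big).$$

Fix $P$ small balls in $[0,1]^d$ such that any choice of one point per ball is unisolvent for polynomials of degree at most $p$, with uniformly bounded Lagrange polynomials. Such balls exist by continuity. Take a grid $\mathcal G_K$ with $K\asymp n/\log^2n$. Outside a negligible event, each rescaled ball in each cube contains some $U_i$.

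For $u\in Q\in\mathcal G_K$, interpolate the $P$ corresponding vectors $\hat x_i$ and evaluate the interpolant at $u$. The result belongs to $\widehat{\mathcal M}$. By (5) and (2), the polynomial approximation error of $g$ on $Q$ is $\lesssim\tau\log^{2\alpha}n$. Therefore
$$\delta(u):=\operatorname{dist}\big(g(u),\widehat{\mathcal M}\big)\lesssim\sqrt{v_0}\,\big(\Psi_Q^{1/2}+\log^{1+2\alpha}n\big),\qquad\Psi_Q=\sum_{i:\,U_i\in Q}\psi_{\hat s}(Y_i).\tag{14}$$

**Step 5: accuracy of the pilot.** Fix such a sample and a value of $r$. Let $z=g(U)+\sqrt v\,\xi$ be a fresh point, and let $x'$ be a nearest point of $\widehat{\mathcal M}$ to $g(U)$.

The vector $\pi(z)-x'$ lies in one of $n^C$ subspaces of dimension at most $2P+1$, none of which depends on $\xi$. Outside a negligible event, the projections of $\xi$ on all these subspaces have norm at most $\log n$, and $\big|\|\xi\|-\sqrt D\big|\le\log n$. Put $w=z-\pi(z)$ and $b=\delta(U)+\sqrt v\log n$. By Lemmas F.1 and F.2, outside a negligible event,
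$$\|\pi(z)-g(U)\|+\|\pi(z)-f^*\|+\big|\|w\|-\sqrt{Dv}\big|\lesssim b.$$
Let $\hat v=r\vee(\|w\|^2/D)$. Then $\|w\|\le\sqrt{D\hat v}$. Since $r\le v$, we also have $|\sqrt{\hat v}-\sqrt v|\lesssim b/\sqrt D$. Hence
$$\|s_0-s^*\|\le\frac{\|\pi(z)-f^*\|}v+\|w\|\,\Big|\frac1v-\frac1{\hat v}\Big|\lesssim\frac bv+\frac b{\sqrt{v\hat v}}\lesssim\frac b{\sqrt{vr}}.$$
By (14) and the definition of $\varrho$, when $U\in Q$,
$$\big(\|s_0-s^*\|-\varrho\big)_+^2\lesssim\Psi_Q/r.\tag{15}$$
The exceptional event contributes at most $1/(nr)$ to the expectation of the left-hand side, because $\|s_0\|\le\sqrt{D/r}$ and $\|s^*\|_4\lesssim\sqrt{D/r}$.

**Step 6: final bound.** Projection onto a ball is non-expansive, so
$$\|\tilde s-s^*\|\le\big(\|\hat s-s^*\|\wedge2\varrho\big)+\big(\|s_0-s^*\|-\varrho\big)_+.$$
Square this inequality and integrate. By (12), (13) and (15),
$$\mathcal E(\tilde s)\lessapprox\mathbb E\psi^\flat_{\hat s}(X_0)+\frac1K\sum_{i=1}^n\psi_{\hat s}(Y_i)+\frac1n\lessapprox n^\eta\mathcal R(n).$$
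Both $\mathcal E(\hat s)$ and $\mathcal E(\tilde s)$ are always at most $n^C$, so the bounds also hold in expectation. ∎

### B.1 Proof of Lemma B.1

Let $\bar Z_u=Z_r$, where $r=r_1-u$. In the filtration generated by $\bar Z$ and $X_0$, this process is a Brownian bridge:
$$d\bar Z_u=-\frac{\bar Z_u-X_0}r\,du+d\mathsf W'_u,$$
where $\mathsf W'$ is a Brownian motion in that filtration. By the Markov property and Tweedie's formula, the conditional mean of the drift given the past of $\bar Z$ is $s^*$. So $d\mathsf W''=d\bar Z-s^*du$ defines a Brownian motion in the filtration of $\bar Z$ alone.

Put $\mathsf M=\int\langle s-s^*,d\mathsf W''\rangle$. Then
$$\mathsf M=\int\langle s-s^*,d\mathsf W'\rangle-\int\Big\langle s-s^*,\ s^*+\frac{\bar Z_u-X_0}r\Big\rangle du.$$
The field $s-s^*$ is continuous and has linear growth, so the first integral has conditional mean zero given $X_0$. Thus
$$\mathbb E[\mathsf M\mid X_0]=-\zeta_s(X_0),\qquad\mathbb E[\langle\mathsf M\rangle\mid X_0]=2\psi_s(X_0).$$
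The exponential supermartingale satisfies $\mathbb E\exp\{-\lambda\mathsf M-\lambda^2\langle\mathsf M\rangle/2\}\le1$. Jensen's inequality, applied conditionally on $X_0$, gives the claim. ∎

## Appendix C. Proof of Corollary 3.6

Condition on $U$ and use convexity together with the formula for the divergence between two Gaussian laws. With Pinsker's inequality, this gives
$$\mathrm{KL}\big(X_T\,\|\,\mathcal N(0,I_D)\big)\lesssim D/n^2,\qquad\mathrm{TV}^2(X_{t_0},X_0)\lesssim Dt_0/\sigma^2\le D/n^2.$$
The field $\tilde s$ is bounded in the variables $(z,r)$, so Lemma F.4 applies. Hence $\mathrm{TV}^2(\widehat X,X_0)\lesssim\mathcal E(\tilde s)+D/n^2$. Now use Theorem 3.5(i) and (3). ∎

## Appendix D. Proof of Theorem 4.1

Take $\sigma=\tau$, so that $v_0\le5\tau^2$. Write $\mathsf H^2(\mathsf p,\mathsf q)=\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$. We assume $D\ge\log^2n$ until Step 7.

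**Step 1: choice of the phase.** Put $k_0=\lceil1/(\alpha\eta)\rceil$ and $\omega=\eta/k_0$. We claim that there are $k\le k_0$ and $J\ge n^{-\eta}J_*$ such that
$$k=0,\ \ J=1\wedge J_0,\qquad\text{or}\qquad k\ge1,\ \ n^\omega D^{k-1}\le J\le D^k\wedge J_k.\tag{16}$$
If $J_*\le n^\eta$, the first option works.

Otherwise, define $m\ge1$ by $D^{m-1}<J_*\le D^m$. The definition of $J_*$ gives $J_*\le J_i$ for all $i\le m$. For $i=m$ this implies $J_*^{2+2\alpha(m+1)}\le nJ_*^{\alpha m}$. Hence $m\le k_0$ and $D\ge J_*^{1/m}\ge n^\omega$. If $J_*\ge n^\omega D^{m-1}$, take $(k,J)=(m,J_*)$. If not, then $m\ge2$, and we take $(k,J)=(m-1,D^{m-1})$.

**Step 2: coordinates that locate a cell.** Select $k+3$ disjoint blocks of $D'\asymp D$ coordinates, where $D'$ is a power of two. The generator vanishes in the remaining coordinates. Let $e_1,\dots,e_{D'}$ be an orthonormal Hadamard basis, contained in $\mathcal B=\{\pm1/\sqrt{D'}\}^{D'}$.

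Fix $\chi\in C^{p+1}(\mathbb R^d)$ with values in $[0,1]$, supported on $[0,1]^d$, equal to one on $[\frac14,\frac34]^d$, and polynomial on each cube of $\mathcal G_{4^d}$. For a cube $R$, let $\chi_R$ be the rescaled copy of $\chi$. The *core* $R^\circ$ is the concentric cube with half the side.

Let $a$ be a small constant if $\beta>1$, and let $a=8\tau\log n$ if $\beta\le1$. Let $M_0$ be the largest power of $2^d$ with $aM_0^\alpha\le c\sqrt D$, where $c$ is small. Since $M_0\le n^C$ and $D'\gtrsim\log^2n$, the Varshamov–Gilbert bound provides vectors $b_R\in\mathcal B$, $R\in\mathcal G_{M_0}$, at mutual distances at least $1/2$. On the first two blocks, set
$$g^{(0)}(u)=a\sum_{R\in\mathcal G_{M_0}}\chi_R(u)\Big(b_R,\ \sum_{l=1}^du_l^R\,e_l\Big),$$
where $u^R$ denotes the local coordinates in $R$. By scaling, $g^{(0)}\in\mathcal H^\beta(H)$ and $\|g^{(0)}\|\le1/2$.

Put
$$M_{\max}=M_0\Big(\frac a{2\tau\log n}\Big)^d\asymp N_\tau(\log n)^{-d/(\beta\wedge1)},$$
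and let $M$ be the largest power of $2^d$ not exceeding $M_{\max}\wedge N_\tau J$. Then $M\ge4^dM_0$; when $J<1$, this follows from (3).

Call $Q\in\mathcal G_M$ *active* if it lies in the core of a cube of $\mathcal G_{M_0}$. For active $Q$, the sets $g^{(0)}(Q^\circ)$ are convex and at least $\tau\log n$ apart. Separating them pairwise by hyperplanes gives disjoint sets $V_Q$ such that
$$\mathbb P\big(g^{(0)}(u)+\sqrt{v_0}\,\xi\notin V_Q\big)\le Me^{-\log^2n/40}\qquad\text{for }u\in Q^\circ,\tag{17}$$
where $\xi$ is restricted to the first two blocks.

**Step 3: addresses and hypotheses.** Define nested grids of sizes $M=N_0<\dots<N_k=N$. The ratio $N_1/N_0$ is the largest power of $2^d$ not exceeding $D'\wedge(J/D^{k-1})$. Each later ratio is the largest power of $2^d$ not exceeding $D'$. By (16), these ratios tend to infinity, and
$$N_i/M\asymp J/D^{k-i}\quad(1\le i\le k),\qquad N_\tau J\lessapprox N\le N_\tau J.$$

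For $1\le i\le k$, label each $R\in\mathcal G_{N_i}$ by a basis vector $e(R)$, giving distinct labels to cubes with the same parent in $\mathcal G_{N_{i-1}}$. A *leaf* is a cube $R\in\mathcal G_N$, and $R_i$ denotes the cube of $\mathcal G_{N_i}$ containing it. A leaf is *active* if $R_0$ is active and $R\subset R_i^\circ$ for all $0\le i<k$. The fraction of active leaves is $2^{-d(k+1)}$.

Set $\rho=n^{-\eta}DN/n$. Define $\kappa'$ by $\rho_k(J,\kappa')=\rho$ if $k\ge1$, and by $(\kappa')^2=\rho$ if $k=0$. Then
$$\kappa'\le1,\qquad\kappa'\tau M^\alpha\le n^{-c}\sqrt D.\tag{18}$$
Indeed, for $k\ge1$ the inequality $J\le J_k$ gives $\rho_k(J,\kappa)\ge J/\bar n\ge DN/n$. So $\kappa'\le n^{-c}\kappa$, and (3) applies. For $k=0$, use $M\le N_\tau J_0$ and (3).

Let $a_i=\kappa'\tau(N_i/M)^{-\alpha}$ for $0\le i\le k$. A hypothesis $\theta$ assigns a vector $\theta_R\in\mathcal B$ to each active leaf. The remaining blocks of $g_\theta$ are
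$$g^{(i)}=a_i\sum_{R\in\mathcal G_{N_i}}\chi_R\,e(R)\quad(1\le i\le k),\qquad g_\theta^{(k+1)}=a_k\sum_{R\text{ active leaf}}\chi_{R^\circ}\,\theta_R.$$
Since $a_iN_i^\alpha=\kappa'\tau M^\alpha$ and $a_i\le\tau$, the bounds (18) show that $g_\theta$ satisfies Assumption 3.1.

The Varshamov–Gilbert bound gives a set $\Theta$ of hypotheses with $\log|\Theta|\gtrsim DN$ such that, for distinct $\theta,\theta'\in\Theta$, the average of $\|\theta_R-\theta_R'\|^2$ over the active leaves is at least $1/2$.

**Step 4: separation.** Let $\mathsf p_\theta$ be the law of $Z_{r_0}$ under $g_\theta$. For distinct $\theta,\theta'\in\Theta$, define
$$\varphi(z)=\sum_{R\text{ active leaf}}\mathbb 1\{z^{(0)}\in V_{R_0}\}\ \prod_{i=1}^k\langle z^{(i)},e(R_i)\rangle\cdot\langle z^{(k+1)},\theta_R-\theta'_R\rangle.$$
Condition on $U=u$, which makes the blocks independent. The two conditional laws coincide unless $u\in R^\circ$ for an active leaf $R$. For such $u$ we have $g^{(i)}(u)=a_ie(R_i)$ for $1\le i\le k$. By orthogonality, only leaves with the same labels as $R$ contribute to the mean of $\varphi$, and each cube of $\mathcal G_M$ contains at most one of them.

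Put $\Pi=a_k\prod_{i=1}^ka_i$. By (17), the conditional means differ by $\Pi\,\chi_{R^\circ}(u)\big(\|\theta_R-\theta'_R\|^2+o(1)\big)$. Integrating over $u$ gives
$$\mathbb E_\theta\varphi-\mathbb E_{\theta'}\varphi\gtrsim\Pi.$$

On $\{z^{(0)}\in V_Q\}$, the function $\varphi$ is the inner product of $z^{(1)}\otimes\dots\otimes z^{(k+1)}$ with a tensor of squared norm at most $4N/M$. The conditional second moment matrix of each of these $k+1$ blocks has operator norm at most $6\tau^2$. Hence $\mathbb E\varphi^2\lesssim\tau^{2k+2}N/M$ under both hypotheses. By the Cauchy–Schwarz inequality,
$$\mathsf H^2(\mathsf p_\theta,\mathsf p_{\theta'})\ge\frac{(\mathbb E_\theta\varphi-\mathbb E_{\theta'}\varphi)^2}{2(\mathbb E_\theta\varphi^2+\mathbb E_{\theta'}\varphi^2)}\gtrsim\frac MN\cdot\frac{\Pi^2}{\tau^{2k+2}}\asymp\rho.\tag{19}$$

**Step 5: mutual information.** Let $\theta$ be uniform on $\Theta$, and let $\mathsf P_\theta$ be the law of one observation. For a finite family $\mathcal Q$ of laws, comparison with the uniform mixture of their $n$-fold products gives
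$$I(\theta;Y_1,\dots,Y_n)\le\log|\mathcal Q|+n\max_\theta\min_{\mathsf q\in\mathcal Q}\mathrm{KL}(\mathsf P_\theta\|\mathsf q).\tag{20}$$
We show that the right-hand side can be made $o(DN)$.

If $k=0$, let $\mathcal Q$ consist of the single law obtained by setting the last block of the generator to zero. The divergence is at most $a_0^2/(2\tau^2)=\rho/2$, and $n\rho=n^{-\eta}DN$.

Now let $k\ge1$, so that $M\asymp M_{\max}$. Take a power $K\asymp n^{\omega'}$ of $2^d$, where
$$\omega'=\frac\omega3\wedge\frac\eta{4+8\alpha(k_0+1)}.$$
We verify the conditions of Lemma A.1 on the grid $\mathcal G_{MK}$.

- The block $g^{(0)}$ is polynomial on each cube of $\mathcal G_M$. Its Lipschitz constant is $\lesssim aM_0^{1/d}\lesssim\tau M^{1/d}\log n$.
- In the Euclidean norm, each other block has $\beta$-Hölder seminorm $\lesssim\kappa'\tau M^\alpha$ and $(\beta\wedge1)$-Hölder seminorm $\lesssim\tau M^{(\beta\wedge1)/d}$.

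Thus (a) and (b) hold for large $n$, with a constant exponent in (a). Also $J/K^2\ge D^{k-1}$ by (16).

View $\mathsf P_\theta$ as the law of $Z_r$ at $r=\tau^2$ in the noiseless model with generator $g_\theta$. In that model, apply Lemma A.1 with the parameters $(MK,J/K^2,\kappa')$, followed by Step 1 of Appendix A. We obtain a network of size $\lessapprox DN/K$ whose score error is
$$\lessapprox K^{2+4\alpha(k+1)}\rho+n^{-2}\lesssim n^{\eta/2}\rho.$$
Discretize these networks as in Step 2 of Appendix B. Let $\mathcal Q$ consist of the output laws of the corresponding reverse diffusions, started from $\mathcal N(0,r_1I_D)$. The initial divergence is at most $1/(2r_1)\le n^{-2}$. Lemma F.4 and (20) give
$$I(\theta;Y_1,\dots,Y_n)\lessapprox DN/K+n^{-\eta/2}DN,$$
so the mutual information is $o(DN)$.

**Step 6: Fano's inequality.** Replace $\check s$ by $(\mathrm{clip}_1(z+v\check s)-z)/v$. This does not increase its error under any of the hypotheses. Let $\check{\mathsf q}$ be the output law of the resulting reverse diffusion, started from $\mathcal N(0,v_1I_D)$. By Lemma F.4,
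$$\mathsf H^2(\mathsf p_\theta,\check{\mathsf q})\le\mathcal E(\check s)+n^{-2}.$$
By (19), the Hellinger-nearest hypothesis to $\check{\mathsf q}$ is correct whenever $\mathcal E(\check s)\le c\rho$. By Fano's inequality and Step 5, this rule errs with probability at least $1/2$ under some $\theta$. Finally, $n^{-2\eta}\mathcal R(n)\lessapprox\rho$, so $c\rho\ge n^{-3\eta}\mathcal R(n)$.

**Step 7: small ambient dimension.** Let $\beta\ge1$ and $d<D<\log^2n$. Step 1 gives $k=0$, because the second option in (16) forces $D\ge n^\omega$. Take $g^{(0)}(u)=au\in\mathbb R^d$ with a small constant $a$. Put $M_0=1$, declare all cubes active, and use $D'=1$ for the last block.

We still have (17) and $N_\tau J\lessapprox N\le N_\tau J$. By (18), the generators satisfy Assumption 3.1. Now $\log|\Theta|\gtrsim N\to\infty$, while the mutual information is at most $n^{-\eta}DN=o(N)$. Steps 4 and 6 are unchanged. ∎

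## Appendix E. Approximation properties of deep neural networks

Given $R\ge3$, call a network *small* if its depth, its size and the logarithm of its weight bound are at most $C\log^CR$.

Multiplication on $[-R,R]^2$ is approximated within $1/R$ by a small network (Yarotsky, 2017, Proposition 3). The same is true of any fixed function analytic near a compact cube, by truncating its Chebyshev series at degree $O(\log R)$. It is also true of $1/x$, $x^{1/l}$ and $\log x$ on $[1/R,R]$, and of $e^x$ on $(-\infty,\log R]$. For these functions, use the identity
$$h(x)=h(x_0)+\sum_j\big[h\big((x\vee x_j)\wedge x_{j+1}\big)-h(x_j)\big]$$
with $O(\log R)$ dyadic intervals, or unit intervals covering $[-\log R,\log R]$ for $e^x$. Each summand is a rescaling of a fixed analytic function. Replacing $R$ by a power of $R$ gives any polynomial accuracy.

**Lemma E.1.** *The function $F$ in (7), defined on $\mathbb R^m$, is approximated within $1/R$, uniformly on $[-R,R]^m$, by a small network.*

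A *circuit* has a bounded number of stages. Each stage applies, to previously computed values, affine maps, maxima, products of two numbers, $e^x$ for $x\le C\log n$, $1/x$ for $x\ge n^{-C}$, or $F$. All coefficients, and all values computed on the input domain, are bounded by $n^C$. The *size* is the total number of non-zero coefficients and gate arguments. For instance, a softmax is a circuit of linear size, since one can first subtract the maximum.

**Lemma E.2.** *For any constant $C'$, a circuit of size $S_0\le n^C$ is uniformly approximated within $n^{-C'}$ by a network with $L,\log B\lessapprox1$ and $S\lessapprox S_0$.*

*Proof.* Clip the argument of each gate to its domain. Every stage is then $n^{O(1)}$-Lipschitz. Affine maps, maxima and the identity are realized exactly, in depth $O(\log n)$. Replace each other gate by a small network of accuracy $n^{-C''}$. As the number of stages is bounded, the total error is $n^{O(1)-C''}$. ∎

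### E.1 Proof of Lemma E.1

We use two results on globally subanalytic functions, that is, functions definable in the structure $\mathbb R_{\rm an}$. A *constructible* function is a polynomial in globally subanalytic functions and in logarithms of positive globally subanalytic functions.

- **(T1)** If $h(x,u)$ is globally subanalytic and integrable in $u$ for each $x$, then $\int h(x,u)\,du$ is constructible (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3).
- **(T2)** The domain of a globally subanalytic function splits into finitely many sets, defined by sign conditions on terms, on each of which the function equals a term (van den Dries et al., 1994, Section 2, in particular Corollary 2.15). Terms are built from coordinates and constants by addition, multiplication, $1/x$, roots, and functions analytic near a cube $[-1,1]^j$. Reciprocals and roots are set to zero outside their domains, and the analytic functions are set to zero outside the cube.

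**Step 1: constructible functions.** We show that a constructible function on $\mathbb R^m$ is approximated within $1/R$ by a small network on $[-R,R]^m$, outside a set of measure $1/R$.

By (T2), the function is a fixed finite composition of the listed operations, $\operatorname{sgn}$ and $\log$. Its *guards* are the arguments of all signs, reciprocals, roots and logarithms, together with $1\pm x_i$ for each argument $x_i$ of an analytic function. Each guard $h$ is globally subanalytic. By (T1),
$$\mu(\delta)=\int_{\mathbb R^m}\mathbb 1\big\{h\ne0,\ |h|\notin[\delta,1/\delta]\big\}\prod_i\frac{dx_i}{1+x_i^2}$$
is constructible. By Puiseux expansion, as $\delta\to0$ it either vanishes identically or is asymptotic to $c\,\delta^b\log^l(1/\delta)$, with $b$ rational and $l\ge0$ an integer. Since $\mu(\delta)\to0$, we must have $b>0$.

Hence, for a large constant $a$ and outside a subset of $[-R,R]^m$ of measure $1/R$, every guard is zero or has modulus in $[R^{-a},R^a]$. On this good set all intermediate values are $R^{O(1)}$, and the following replacements change nothing.

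- Replace $\operatorname{sgn}x$ by $(R^ax\wedge1)\vee(-1)$.
- Replace $1/x$ by $\operatorname{sgn}(x)/(|x|\vee R^{-a})$, and treat roots and logarithms in the same way.
- Clip the argument of each analytic function to its cube, and multiply the value by the indicator of the cube, expressed through the signs of $1\pm x_i$.

Each new operation is $R^{O(1)}$-Lipschitz on the relevant range and is uniformly approximated by small networks. The same then holds for their composition.

**Step 2: the function $F$ outside a small set.** The function $p^{\max}(\theta)=\max_up_\theta(u)$ is semialgebraic. By (T1),
$$I(\theta,x)=\int_{[0,1]^d}e^{p_\theta-p^{\max}+x}\,\mathbb 1\{-1<p_\theta-p^{\max}+x\le0\}\,du$$
is constructible, because the exponential is restricted to a bounded interval. For every $x_0\in(-1,0]$,
$$F(\theta)=p^{\max}(\theta)+\log\sum_{j\ge0}e^{-x_0-j}\,I(\theta,x_0+j).$$
For $\theta\in[-R,R]^m$, the polynomial $p_\theta$ is $O(R)$-Lipschitz, so the sum lies in $[cR^{-d},1]$. Since $I\le1$, we may keep only $O(\log R)$ terms.

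Apply Step 1 to $p^{\max}$ and $I$, with a large power of $R$ in place of $R$. By Fubini's theorem, choose $x_0$ so that the sections of the exceptional set at the points $x_0+j$ have total measure at most that of the set itself. Thus a small network approximates $F$ to any polynomial accuracy, outside a set of any polynomially small measure.

**Step 3: removing the exceptional set.** We use a median of shifts, in the spirit of Lu et al. (2021). Let $\varepsilon=1/((m+3)R)$. Take a small network $\phi$ that is within $\varepsilon$ of $F$ on $[-2R,2R]^m$, outside a set of measure $\varepsilon^m/4$.

The function $F$ is $1$-Lipschitz for the $\ell_1$-norm. So, for fixed $\theta\in[-R,R]^m$ and $\zeta$ uniform on $[0,\varepsilon]^m$,
$$\mathbb P\big(|\phi(\theta+\zeta)-F(\theta)|>(m+1)\varepsilon\big)\le\tfrac14.$$
By Hoeffding's inequality, the median over $K$ independent shifts violates this accuracy with probability at most $e^{-K/8}$.

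The Lipschitz constant of the median is at most that of $\phi$, which is at most $\exp(C\log^CR)$. It is therefore enough to control the error on a grid with $\exp(C\log^CR)$ points. The union bound does this with $K$ polylogarithmic in $R$. A sorting network computes the median exactly. ∎

## Appendix F. Tools from probability theory

**Lemma F.1.** *Let $\pi$ be a nearest point of a set $\mathcal M$ to $x+\sqrt v\,\xi$. If $x'\in\mathcal M$ and $\langle\xi,\pi-x'\rangle\le\lambda\|\pi-x'\|$ for some $\lambda\ge0$, then $\|\pi-x\|\le\|x'-x\|+2\lambda\sqrt v$.*

*Proof.* By the definition of $\pi$,
$$\|\pi-x\|^2-\|x'-x\|^2\le2\sqrt v\,\langle\xi,\pi-x'\rangle\le2\lambda\sqrt v\,\big(\|\pi-x\|+\|x'-x\|\big).$$
Divide by the last bracket. ∎

Bounds like the next one appear in Azangulov et al. (2024).

**Lemma F.2.** *Suppose that $n^C$ balls of radius $2\tau$ cover the image of $h$. Let $v\ge\tau^2$ and $Z=h(U)+\sqrt v\,\xi$. Then, for $q'\ge\log n$,*
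$$\big\|h(U)-\mathbb E[h(U)\mid Z]\big\|_{q'}\lesssim\sqrt{vq'}.$$

*Proof.* Apply Lemma F.1 to the set of centers. One can take for $\lambda$ a maximum of the moduli of $n^{2C}$ standard Gaussian variables. Hence $\|\pi(Z)-h(U)\|_{q'}\lesssim\sqrt{vq'}$. By Jensen's inequality, $\pi(Z)-\mathbb E[h(U)\mid Z]$ obeys the same bound. ∎

**Lemma F.3.** *If $\sup\|h-h'\|\le\tau$, then every function $X$ of $(r,U,Z)$ satisfies $\|X\|_{L^{q'}(\mathbb P_h)}\le2\|X\|_{L^{2q'}(\mathbb P_{h'})}$ for $q'\ge1$.*

*Proof.* The likelihood ratio has second moment $\mathbb E\exp\{\|h(U)-h'(U)\|^2/v\}\le e$. Apply the Cauchy–Schwarz inequality. ∎

The last lemma is the standard Girsanov bound; see, for example, Chen et al. (2023).

**Lemma F.4.** *Let $s$ be a Borel field of at most linear growth in $z$, uniformly in $r$. Let $\mathsf q$ be the law at time $r_1-r_0$ of the solution of $d\bar Z_u=s(\bar Z_u,r_1-u)\,du+d\mathsf W_u$ with $\bar Z_0\sim\mu$. Then*
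$$\mathsf H^2(Z_{r_0},\mathsf q)\le\mathrm{KL}(Z_{r_0}\|\mathsf q)\le\mathcal E(s)+\mathrm{KL}(Z_{r_1}\|\mu).$$

*Proof.* The time reversal of $Z$ solves the same equation with drift $s^*$. Both drifts have linear growth, so Girsanov's theorem applies. The divergence between the two path laws equals the right-hand side, and the data processing inequality gives the claim. ∎
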